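# Gradient-Span Methods for Quadratic Switching Time Optimization: How Far the Time-Scaling Transformation Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract:** The switching times of a system with $p$ modes can be optimized directly, or through the mode durations by means of the time-scaling transformation. This paper compares these two choices with every other affine choice of variables. We consider strictly convex quadratic costs that have an interior minimizer and a bounded condition number in either the switching times or the durations. We count the iterations needed to reach a fixed relative accuracy, in exact arithmetic, by methods that move in the span of past gradients. The worst-case count is $\Theta(p)$ for direct optimization and $\Theta(\sqrt p)$ for time-scaling. For the best affine transformation chosen independently of the instance, it is $(\ln p)^{(1/4+o(1))\log_2\ln p}$. Thus, in this model, time-scaling can be improved beyond every power of $p$, but no such transformation attains a polylogarithmic count. The lower bounds already hold for planar systems with affine modes and a linear terminal cost.

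**Key words:** *switched system, time-scaling transformation, iteration complexity, lower bounds, preconditioning*

**Mathematics Subject Classification:** *49M37, 65F08, 90C60*

## 1 Introduction

A switched system runs through a sequence of modes, each with its own dynamics. When the sequence is prescribed, the remaining task is to decide when each mode should end. This is the *switching time optimization* (STO) problem. It is usually passed to a general-purpose gradient-based solver in one of two forms. The *direct approach* uses the switching times as variables [1, 11]. The *time-scaling transformation* [9] uses the mode durations instead.

Loxton, Lin and Teo [11] examined the belief that the second form is better. They proved that the cost gradient in the direct approach is continuous, contrary to earlier claims. They argued that time-scaling is nevertheless preferable, because it simplifies integration and accommodates modes of zero length. They did not consider its effect on the number of iterations. Since durations and switching times are affinely related (see also [12]), this effect is that of a preconditioner.

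A superior choice of variables should work well whenever its rival does. We therefore consider the strictly convex quadratic STO problems, with interior minimizer, that are well conditioned in at least one of the two forms. For methods that move in the span of past gradients, we prove the following counts at fixed relative accuracy, where $p$ is the number of modes.

| Variables | Worst-case number of iterations |
|---|---|
| Switching times | $\Theta(p)$ |
| Durations (time-scaling) | $\Theta(\sqrt p)$ |
| Best affine transformation, fixed for the whole class | $(\ln p)^{(1/4+o(1))\log_2\ln p}$ |

The first two rows give a quantitative sense in which the conclusion of [11] is correct. They follow from classical tools: Nesterov's tridiagonal example [14], Markov's inequality on a grid [4], and the removal of outlying eigenvalues [2, 10].

The third row is the main result. Condition numbers do not predict it. Under any affine transformation, some problem in the class has condition number at least of order $p$, so the usual Chebyshev estimate never improves on $\sqrt p$. The improvement comes from clustering the eigenvalues, and the lower bound limits how well they can be clustered.

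The closest earlier work that we know is that of Kelner et al. [8]. They obtain upper and lower bounds when the spectrum lies in prescribed bands, and show that the logarithmic gaps between the bands contribute multiplicatively. We use this principle, and prove the versions that we need. Our problem has two further difficulties.

First, the bands are not prescribed. They must be optimized over all transformations, for two Hessians at once. This is an extremal question related to the multiplicative Horn problem [5].

Second, the hard instance should come from a switched system of fixed dimension. For this we split eigenvalues by adjusting diagonal weights. Such splitting is familiar from level-spacing estimates [3, 13, 16]. Here we separate only a few eigenvalues, but by relative distances that depend polylogarithmically on the dimension.

To our knowledge, neither the upper nor the lower bound in the third row was previously known.

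## 2 The STO Problem and Its Parameterizations

Consider the system

$$\dot x(t)=f^i(t,x(t)),\quad t\in(\tau_{i-1},\tau_i),\quad i=1,\dots,p,\qquad x(0)=x^0,$$

with a continuous state and $0=\tau_0\le\tau_1\le\dots\le\tau_p=T$. Let $\mathcal T$ be the set of admissible vectors $\tau=(\tau_1,\dots,\tau_{p-1})$. The STO problem is to minimize $J(\tau)=\Phi(x(T))$ over $\mathcal T$.

**Assumption 2.1.** There are a symmetric positive definite matrix $H$ and an interior point $\tau^*$ of $\mathcal T$ such that

$$J(\tau)=J(\tau^*)+\tfrac12(\tau-\tau^*)^\top H(\tau-\tau^*).$$

The durations $\theta_i=\tau_i-\tau_{i-1}$ satisfy $\theta-\theta^*=D(\tau-\tau^*)$, where $D$ is the $p\times(p-1)$ difference matrix. The matrix $L=D^\top D=\operatorname{tridiag}(-1,2,-1)$ has eigenvalues

$$\mu_k=4\sin^2\frac{k\pi}{2p}\in\Big[\frac{4k^2}{p^2},\frac{\pi^2k^2}{p^2}\Big],\qquad k=1,\dots,p-1.\tag{2.1}$$

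More generally, an *affine transformation* introduces variables $P\tau+u^0$, where $P$ has full column rank. Put $M=P^\top P$. The gradient in the new variables, taken within their affine range, corresponds to the direction $M^{-1}\nabla J$ in the old ones. Direct optimization has $M=I$ and time-scaling has $M=L$. Every symmetric positive definite $M$ arises from some transformation.

A *gradient-span method* is a method whose iterates satisfy

$$\tau^k\in\tau^0+\operatorname{span}\{M^{-1}\nabla J(\tau^0),\dots,M^{-1}\nabla J(\tau^{k-1})\}.\tag{2.2}$$

Examples, run in the new variables, are steepest descent, momentum methods, conjugate gradients, and BFGS started from a multiple of the identity. Sequential quadratic programming with such BFGS updates also satisfies (2.2), as long as no ordering constraint is active in its subproblems. Methods that use exact Hessians [15], or several transformations at once, are outside this model.

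Fix $\varepsilon\in(0,1)$ and $\kappa>1$. The positive constants $c$ and $C$, and those in asymptotic notation, depend only on these two numbers. The goal is to achieve

$$J(\tau^m)-J(\tau^*)\le\varepsilon^2\big(J(\tau^0)-J(\tau^*)\big).\tag{2.3}$$

The *eigenvalues of $(H,M)$* are those of $M^{-1}H$, counted with multiplicity. Their natural logarithms are called *log-eigenvalues*. By the min-max principle, each ordered eigenvalue is monotone in $H$.

Let $N(H,M)$ be the least degree of a real polynomial $q$ such that $q(0)=1$ and $|q|\le\varepsilon$ at every eigenvalue of $(H,M)$. This number is unchanged when $H$ is rescaled. It is the worst-case iteration count, by the following standard fact [6].

**Lemma 2.2.** *From every $\tau^0$ sufficiently close to $\tau^*$, the conjugate gradient iterates remain in $\mathcal T$ and achieve (2.3) with $m=N(H,M)$. If $m<N(H,M)$, then there are points $\tau^0$ arbitrarily close to $\tau^*$ from which no gradient-span method achieves (2.3).*

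*Proof.* By (2.2), $\tau^m-\tau^*=q(M^{-1}H)(\tau^0-\tau^*)$ with $\deg q\le m$ and $q(0)=1$. The ratio of final to initial cost error is therefore $\sum_k\pi_kq(\lambda_k)^2$, where $\pi_k$ is the share of the initial cost error in the $k$th eigenvector. Conjugate gradients minimize this ratio over $q$, and stay in the initial sublevel set. This proves the first claim.

Every probability vector $\pi$ occurs arbitrarily close to $\tau^*$. The second claim follows from the minimax identity

$$\max_\pi\min_q\sum_k\pi_kq(\lambda_k)^2=\min_q\max_kq(\lambda_k)^2.\qquad\square$$

Call $H$ *equivalent* to $G$ if $sG\preceq H\preceq\kappa sG$ for some $s>0$. Let $\mathcal H_p$ consist of the matrices equivalent to $I$ or to $L$. These are exactly the Hessians with condition number at most $\kappa$ in the switching times or in the durations.

Let $\mathcal H_p^+\supset\mathcal H_p$ consist of the matrices equivalent to $\alpha I+\beta L$ for some $\alpha,\beta\ge0$, not both zero. Define

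$$N_p(M)=\max_{H\in\mathcal H_p}N(H,M),\qquad N_p^+(M)=\max_{H\in\mathcal H_p^+}N(H,M).$$

Our lower bounds use only the *separable costs*

$$2\sum_{j=1}^{p-1}(1+\delta_j)(\tau_j-\tau_j^*)^2\qquad\text{and}\qquad\frac12\sum_{j=1}^{p}(1+\delta_j)(\theta_j-\theta_j^*)^2,\tag{2.4}$$

with $\|\delta\|_\infty\le\delta_0$. Here $\delta_0\in(0,\frac12)$ is fixed so that $(1+\delta_0)/(1-\delta_0)<\kappa$. Let $\mathcal S_p\subset\mathcal H_p$ be the set of their Hessians. For $\delta=0$, these Hessians are

$$A=4I\qquad\text{and}\qquad B=L.$$

Section 5 transfers all lower bounds for $\mathcal S_p$ to planar switched systems.

## 3 Direct Optimization versus Time-Scaling

### 3.1 Iteration Count: Direct Approach

**Theorem 3.1.** *We have $(1-\varepsilon^2)p/8\le N(B,I)\le N_p(I)\le N_p^+(I)\le p-1$.*

*Proof.* The upper bound holds because there are only $p-1$ eigenvalues.

For the lower bound, put $b=\lfloor p/2\rfloor$. Choose the initial error $e$ so that the first $b$ entries of $De$ equal $p-b$ and the others equal $-b$. This is possible because the entries sum to zero. Then $Le$ is supported on coordinate $b$.

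Let $q$ have degree $m\ge1$ and $q(0)=1$. Since $L$ is tridiagonal, $q(L)e-e$ is supported on at most $2m-1$ consecutive coordinates. Hence at most $2m$ durations change. Each duration carries at most a fraction $4/p$ of the initial cost error. Thus (2.3) requires $\varepsilon^2\ge1-8m/p$. □

### 3.2 Iteration Count: Time-Scaling Approach

**Theorem 3.2.** *For $p\ge3$, we have $c\sqrt p\le N(A,L)\le N_p(L)\le N_p^+(L)\le C\sqrt p$.*

*Proof.* Let $H\in\mathcal H_p^+$. After rescaling,

$$\alpha I+\beta L\preceq H\preceq\kappa(\alpha I+\beta L),\qquad \alpha/4+\beta=1.$$

By (2.1), the $k$th largest eigenvalue of $(H,L)$ satisfies

$$1\le\lambda_k\le\kappa(\beta+\alpha/\mu_k)\le4\kappa/\mu_k\le\kappa p^2/k^2.$$

The polynomial $\prod_{k\le\sqrt p}(1-\lambda/\lambda_k)$ vanishes at the largest eigenvalues. It is bounded by one at the others, which lie in $[1,\kappa p]$. Multiplying it by a normalized Chebyshev polynomial of degree $O(\sqrt p)$ for that interval proves the upper bound.

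For the lower bound, take $H=I$ and let the initial error be the first unit vector $e_1$. We have $(L^{-1}e_1)_j=1-j/p$. Moreover, $L^{-1}$ maps a polynomial sampled at $j=1,\dots,p-1$ to a sampled polynomial of degree two higher. After $m$ iterations, the error is therefore $e_1-(g(1),\dots,g(p-1))$ for a polynomial $g$ of degree less than $2m$.

We claim that every polynomial $g$ of degree less than $2m$ with $\sum_jg(j)^2\le1$ satisfies

$$g(1)^2\le128m^2/(p-2).$$

This is trivial if $p-2<16m^2$. Otherwise, let $S=\max_{[1,p-1]}|g|$. Markov's inequality gives $|g'|\le8m^2S/(p-2)$ on this interval. Hence $|g|\ge S/2$ on a subinterval of length $(p-2)/(16m^2)$, which contains at least $(p-2)/(32m^2)$ integers. The claim follows.

The squared distance from $e_1$ to the space of these sampled polynomials is thus at least $1-128m^2/(p-2)$. By (2.3), it must be at most $\varepsilon^2$. □

## 4 General Affine Transformations

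From now on, $p$ is sufficiently large and

$$\Lambda=\log_2\ln p.$$

The size of the answer can be explained as follows. The log-eigenvalues of $(A,B)$ spread over a range of order $\ln p$. Each additional eigenvalue cluster of $(A,M)$ or $(B,M)$ can at most double the range that is accounted for. So about $\Lambda$ gaps between clusters are needed, of lengths $2,4,\dots,2^\Lambda$. A gap multiplies the iteration count by roughly its length. Sharing the gaps between the two pairs gives $2^{\Lambda^2/4}$.

### 4.1 Lower Bound

Fix $M$ and an integer $m\ge1$, and put $\omega=m\ln p$. A *window* is an interval $[y,y+1)$ with $y\in\mathbb Z$. It is *heavy for $G$* if it contains more than $m$ log-eigenvalues of $(G,M)$.

A heavy window need not be expensive, since its eigenvalues may coincide. The next lemma, proved in Appendix A, shows that the weights in (2.4) can separate them.

**Lemma 4.1.** *Let $G\in\{A,B\}$ have at most $C_0m$ heavy windows. If $p$ is large enough in terms of $C_0$ and $\delta_0$, then there is an $H\in\mathcal S_p$ with the following property. For every window $[y,y+1)$ that is heavy for $G$, the pair $(H,M)$ has $m+1$ log-eigenvalues in $[y-1,y+3]$ at mutual distances at least $\omega^{-15}$.*

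**Theorem 4.2.** *For all sufficiently large $p$ and every symmetric positive definite $M$, there is an $H\in\mathcal S_p$ such that*

$$\log_2N(H,M)\ge\tfrac14\Lambda^2-C\Lambda\ln\Lambda.$$

*Proof.* Let $m=\max_{H\in\mathcal S_p}N(H,M)$. We may assume that $m\le2^{\Lambda^2}$. Put $h=16\ln\omega$. Then $\omega=p^{o(1)}$ and $h=O(\Lambda^2)$.

**Step 1: Few windows are occupied**

Let $\nu_0<\dots<\nu_m$ be positive numbers with consecutive ratios at least $s>2$. The Lagrange basis polynomials for these nodes have absolute values at zero summing to

$$\sum_{j=0}^m\prod_{i\ne j}\frac1{|1-\nu_j/\nu_i|}\le\sum_{j\ge0}(s-1)^{-j}\prod_{k\ge1}(1-s^{-k})^{-1}.$$

For a large constant $s$, this is less than $1/\varepsilon$. No polynomial of degree at most $m$ with $q(0)=1$ can then satisfy $|q(\nu_j)|\le\varepsilon$ for all $j$.

It follows that the log-eigenvalues of each of $(A,M)$ and $(B,M)$ occupy at most $Cm$ windows. For each pair, at most $Cm^2$ of them lie outside its heavy windows.

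Let $X$ and $W$ be the sets of left endpoints of the heavy windows for $A$ and $B$, respectively. Both are nonempty, because $Cm^2<p-1$. Put $Y=X\cup W$. A *gap* of a finite set is the difference between two consecutive elements.

**Step 2: Gaps multiply the degree**

Apply Lemma 4.1 with $G=A$. Let $q$ have degree at most $m$, with $q(0)=1$ and $|q|\le\varepsilon$ at the eigenvalues of the resulting pair $(H,M)$. Let $s_1,s_2,\dots$ be the logarithms of the moduli of its complex roots, and put

$$\nu(y)=\#\{i:s_i\le y+h\}.$$

Let $y\in X$. There are at most $m$ roots, so one of the $m+1$ separated log-eigenvalues, say $u\in[y-1,y+3]$, has distance at least $\omega^{-15}/2$ from every $s_i$. We have

$$\ln\varepsilon\ge\ln|q(e^u)|\ge\sum_i\ln|1-e^{u-s_i}|=\sum_i\Big[(u-s_i)_++\ln\big(1-e^{-|u-s_i|}\big)\Big].$$

Each logarithm in the last sum is at least $\ln(\omega^{-15}/4)\ge-h$. Those with $s_i>y+h$ total at least $-2me^{3-h}$, which exceeds $\ln\varepsilon$. Therefore

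$$\sum_i(u-s_i)_+<h\,\nu(y).$$

In particular, $\nu(y)\ge1$. Suppose that $y'\in X$ and $g=y-y'\ge4h$. Each root counted by $\nu(y')$ has $u-s_i\ge g-1-h\ge g/2$. Hence

$$\nu(y)\ge\frac g{2h}\,\nu(y').$$

The function $\nu$ is nondecreasing and at most $m$. Writing $\log_2^+=\max\{\log_2,0\}$, we obtain

$$\sum_{\text{gaps }g\text{ of }X}\log_2^+\frac g{4h}\le\log_2m.\tag{4.1}$$

Also, $\nu$ at least doubles between points of $X$ that are $4h$ or more apart. Thus $|X|\le(4h+1)(1+\log_2m)$. Both conclusions hold equally for $W$, so $|Y|\le Ch^2$.

**Step 3: Comparing the two spectra**

Let $n_G(u)$ be the number of log-eigenvalues of $(G,M)$ that exceed $u$. Consider the spectral shift function $\xi=n_A-n_B$.

By (2.1), $B\preceq A\preceq p^2B$. Hence $\xi\ge0$, and corresponding log-eigenvalues of the two pairs differ by at most $2\ln p$. By Step 1, $\xi$ vanishes outside a set of measure $C\omega$.

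The log-eigenvalues $z_k=\ln(4/\mu_k)$ of $(A,B)$ decrease with $k$, and

$$2\ln(p/k)-1\le z_k\le2\ln(p/k).\tag{4.2}$$

We need two inequalities:

$$Kz_K\le\int_{\mathbb R}\min\{\xi(u),K\}\,du,\qquad K=1,\dots,p-1,\tag{4.3}$$

$$n_A(v)-n_B(u)\le p\,e^{-(v-u)/2},\qquad u<v.\tag{4.4}$$

To prove (4.3), form $G$ from $B$ by raising its $K$ smallest eigenvalues to $4$. Then $B\preceq G\preceq A$ and $G-B$ has rank $K$. Hence $n_G-n_B\le\min\{\xi,K\}$. On the other hand,

$$\int(n_G-n_B)=\ln\det G-\ln\det B=z_1+\dots+z_K\ge Kz_K.$$

To prove (4.4), note that $A\succ e^vM$ on a subspace of dimension $n_A(v)$, and $B\preceq e^uM$ on a subspace of codimension $n_B(u)$. On their intersection, $A\succ e^{v-u}B$. Thus $n_A(v)-n_B(u)\le\#\{k:z_k>v-u\}$, and (4.2) applies.

Now let $y'<y$ be consecutive in $Y$, with gap $g$. The interval $[y'+1,y)$ contains at most $Cm^2$ log-eigenvalues of the two pairs. Applying (4.4) with $u=y'+1$ and $v\uparrow y$ gives

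$$\xi\le p\,e^{-(g-1)/2}+Cm^2\quad\text{on }[y'+1,y).\tag{4.5}$$

Below all heavy windows, and above all of them, we have $\xi\le Cm^2$.

Let $1\le t\le\ln p$ and $K=\lfloor pe^{-t/2}\rfloor$. Then $K\ge\frac12pe^{-t/2}\ge\frac12\sqrt p$. By (4.2) and (4.3),

$$t-1\le\int\min\{\xi/K,1\}.$$

On the two unbounded intervals, and on the intervals in (4.5) with $g>t+h$, the integrand is at most $C\omega^{-8}+Cm^2/\sqrt p$. Its support has measure at most $C\omega$, so these intervals contribute at most $1$. The rest of the line consists of heavy windows and shorter gaps. Hence

$$t\le2+|Y|+\sum_{g\le t+h}g,$$

where $g$ runs over the gaps of $Y$. Put $Q=h+2+|Y|=O(h^2)$. Replacing $t$ by $t-h$, and noting that the case $t\le h+1$ is trivial, we get

$$t\le Q+\sum_{g\le t}g,\qquad0<t\le\ln p.\tag{4.6}$$

**Step 4: Counting the gaps**

For $s\ge1$, let $R_Y(s)$ be the number of gaps of $Y$ of size at least $s$. Define $R_X(s)$ and $R_W(s)$ in the same way.

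List these gaps of $Y$ as $g_1\le\dots\le g_R$, and set $g_{R+1}=\infty$. Put

$$t_0=Q+\sum_{g<s}g\le2sQ,\qquad t_i=t_{i-1}+g_i.$$

Let $i$ be the first index with $g_{i+1}>t_i$. Then $t_i\le2^it_0$. If $t_i<\ln p$, any $t$ slightly larger than $t_i$ violates (4.6). Therefore $\ln p\le2^R\cdot2sQ$, that is,

$$R_Y(s)\ge\Lambda-\log_2(2sQ).$$

These gaps divide $Y$ into $R_Y(s)+1$ groups. The set $X$ meets at most $R_X(s)+1$ groups, and $W$ meets at most $R_W(s)+1$. Hence

$$R_X(s)+R_W(s)\ge\Lambda-\log_2(4sQ).$$

Adding (4.1) to its analogue for $W$ now yields

$$2\log_2m\ge\int_0^\infty(R_X+R_W)(4h\,2^a)\,da\ge\tfrac12\big(\Lambda-\log_2(16hQ)\big)^2.$$

Since $hQ=O(\Lambda^6)$, the theorem follows. □

### 4.2 Matching Construction

We need three lemmas. The first is a polynomial form of the upper bound in [8].

**Lemma 4.3.** *Let $0\le y_1<\dots<y_s$. If every log-eigenvalue of $(H,M)$ is within $O(1)$ of some $y_i$, then $N(H,M)\le\prod_{i=1}^sC(1+y_i)$.*

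*Proof.* After rescaling $H$, the eigenvalues lie in intervals $[e^{y_i}/C',e^{y_i}]$ for a constant $C'$. Take

$$q(\lambda)=\prod_i(1-\lambda e^{-y_i})^{m_i},\qquad m_i=\Big\lceil C'\Big(\ln\frac1\varepsilon+y_i\sum_{k<i}m_k\Big)\Big\rceil.$$

On the $i$th interval, the factors with $k>i$ have modulus at most one. The $i$th factor is at most $e^{-m_i/C'}$. The earlier factors together have modulus at most $\exp(y_i\sum_{k<i}m_k)$. Hence $|q|\le\varepsilon$ there. The degree bound follows from

$$1+\sum_{k\le i}m_k\le C(1+y_i)\Big(1+\sum_{k<i}m_k\Big).\qquad\square$$

A *block of level $j\ge1$* is a pair $(A_j,B_j)$ of symmetric positive definite matrices, of size at most $j$, with the following property. One eigenvalue of $(A_j,B_j)$ equals $16^j$, at most one equals $16^{j'}$ for some integer $0<j'<j$, and the rest equal $1$.

**Lemma 4.4.** *Suppose that a block is given for each level $1\le j\le\log_4p$. Then there are symmetric positive definite matrices $\hat L$ and $M$ with $\frac14\hat L\preceq L\preceq10\hat L$, such that a single congruence takes $(I,\hat L,M)$ to a direct sum of triples $(A_j,B_j,I)$ and $(1,1,1)$.*

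*Proof.* Work in an orthonormal eigenbasis of $L$. Give index $k$ the level $j(k)=\lfloor\log_4(p/k)\rfloor$, and put $\hat L=\operatorname{diag}(16^{-j(k)})$. The comparison with $L$ follows from (2.1). For $i\ge1$, exactly $\lfloor p4^{-i}\rfloor$ indices have level at least $i$.

We group the indices, starting from the highest level. Each unused index of level $j\ge1$ starts a group. It takes one index of level $j'$ if its block requires one, and enough indices of level $0$ to reach the size of the block.

There are always enough indices. At a level $i\ge1$, the demand from higher levels is at most $\lfloor p4^{-i-1}\rfloor$, while the supply is at least $3\lfloor p4^{-i-1}\rfloor$. At level $0$, the demand is at most

$$\sum_kj(k)=\sum_{i\ge1}\lfloor p4^{-i}\rfloor\le p/3,$$

while the supply is at least $3p/4-1$.

For a group of level $j$, simultaneous diagonalization gives an invertible $F$ such that $F^\top A_jF=I$ and $F^\top B_jF$ is the restriction of $\hat L$ to the group. Let $M$ be block diagonal, equal to $F^\top F$ on each group and to $1$ on each leftover index. □

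The blocks will be built from unions of intervals. We write $|U|$ for the length of such a union. The next lemma is proved in Appendix B.

**Lemma 4.5.** *Let $U\neq\emptyset$ and $V$ be finite unions of compact intervals of positive length. List the components of $U$ together with those of $V$, and suppose that no left endpoint in this list equals a right endpoint. Let*

$$\max\{|U|,|V|\}\le z\le|U\cup V|.$$

*Then there are symmetric positive definite matrices $A'$ and $B'$, of size equal to the number of listed components, such that:*

1. *the eigenvalues of $A'$ are the numbers $16^y$ for the right endpoints $y$, and those of $B'$ are the numbers $16^y$ for the left endpoints $y$;*
2. *the eigenvalues of $(A',B')$ other than $1$ are $16^z$ and, if $z<|U|+|V|$, also $16^{|U|+|V|-z}$.*

**Theorem 4.6.** *For all sufficiently large $p$, there is a symmetric positive definite $M$ such that*

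$$\log_2N_p(M)\le\tfrac14\Lambda^2+C\Lambda\ln\Lambda.$$

*Proof.* Put $r=\lceil\Lambda/2\rceil$ and $\ell=\lceil\log_2r\rceil+2$.

**Step 1: A system of intervals**

We place adjacent intervals $O_1,E_1,O_2,E_2,\dots,O_{r+\ell}$ on the line from left to right, starting at $0$. Write $O_i=[y_i^-,y_i^+]$, so that $E_i=[y_i^+,y_{i+1}^-]$. The intervals $E_i$ with $i>r$ have length $1$. The others receive their lengths in the order

$$O_1,\dots,O_\ell,\ O_{\ell+1},E_1,\ O_{\ell+2},E_2,\ \dots,\ O_{\ell+r},E_r.\tag{4.7}$$

Let $U_k$ be the union of the first $k$ intervals in (4.7), and put $S_k=|U_k|$. If the $k$th interval is $O_i$, put $V_k=O_i$. If it is $E_i$, put $V_k=O_i\cup E_i\cup O_{i+1}$.

Set $|O_1|=1$. For $k\ge2$, choose the length of the $k$th interval so that

$$|V_k|=S_{k-1}.$$

Each new $O_i$ doubles the total length. There are $\ell-1$ such doublings between $O_{i+1}$ and $E_i$ in (4.7). So, if $E_i$ is the $k$th interval, then

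$$|O_i|+|O_{i+1}|\le2^{1-\ell}S_{k-1}.$$

By induction, all lengths are positive integers, and each $E_i$ in (4.7) multiplies the total by a factor between $2(1-2^{-\ell})$ and $2$. Consequently,

$$S_k\le2^{k-1},\qquad S_{\ell+2r}\ge2^{\ell+2r-1}(1-r2^{-\ell})\ge4^r\ge\log_4p.$$

For $i\le r$, every interval to the left of $y_i^+$ is among the first $\ell+2i$ in (4.7). For $i>r$, we have $y_i^+\le S_{\ell+2r}+\ell$. In both cases,

$$0\le y_i^-<y_i^+\le2^{\ell+2i}.\tag{4.8}$$

**Step 2: The blocks**

For level $1$, take $A_1=16$ and $B_1=1$. For $2\le j\le\log_4p$, choose $k$ with $S_{k-1}<j\le S_k$, and put $U=U_{k-1}$ and $V=V_k$.

Each $E_i$ in (4.7) comes after both of its neighbors. Thus every component of $U$ or $V$ begins at some $y_i^-$ and ends at some $y_{i'}^+$. Moreover, $|U|=|V|=S_{k-1}$ and $|U\cup V|=S_k$.

Lemma 4.5 therefore applies with $z=j$. The matrices have size at most $S_{k-1}+1\le j$. The second exponent $2S_{k-1}-j$ is an integer in $[0,j)$. So we obtain a block of level $j$.

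**Step 3: The iteration count**

Let $M$ be given by Lemma 4.4. Every eigenvalue of $(I,M)$ is $1$ or some $16^{y_i^+}$. Every eigenvalue of $(\hat L,M)$ is some $16^{y_i^-}$, where $y_1^-=0$.

After rescaling, each $H\in\mathcal H_p$ is bounded above and below by constant multiples of $I$, or by constant multiples of $\hat L$. Lemma 4.3 and (4.8) give

$$\log_2N(H,M)\le C+\sum_{i=1}^{r+\ell}(2i+\ell+C)=r^2+O(r\ell)=\tfrac14\Lambda^2+O(\Lambda\ln\Lambda).\qquad\square$$

Theorems 4.2 and 4.6 together give the main result.

**Theorem 4.7.** *For fixed $\varepsilon\in(0,1)$ and $\kappa>1$, as $p\to\infty$,*

$$\min_{M\succ0}N_p(M)=2^{\Lambda^2/4+O(\Lambda\ln\Lambda)}=(\ln p)^{(1/4+o(1))\log_2\ln p}.$$

### 4.3 Mixed Costs

A cost may penalize errors in both the switching times and the durations, in an unknown proportion. A single transformation can handle all proportions, although we no longer determine the constant in the exponent.

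**Theorem 4.8.** *As $p\to\infty$, $\min_{M\succ0}N_p^+(M)=2^{\Theta(\Lambda^2)}$.*

*Proof.* The lower bound follows from Theorem 4.2.

For the upper bound, put $I_i=[2\cdot2^i,3\cdot2^i]$ for $0\le i\le\lceil\Lambda\rceil$. For a level $j$, let $U$ be the union of the $I_i$ over the nonzero binary digits of $j$. Lemma 4.5 with $V=\emptyset$ gives a block of level $j$ in which $A_j-B_j$ is positive semidefinite of rank one. Let $M$ be given by Lemma 4.4.

Fix $\alpha,\beta\ge0$ with $\alpha+\beta=1$. Let $\lambda=16^y$ be an eigenvalue of $\alpha A_j+\beta B_j$. By monotonicity, $y$ lies in some $I_i\subset U$.

Suppose that $y$ is at distance at least $1$ from both ends of $I_i$. This forces $\alpha,\beta>0$. Determinants are affine along rank-one directions, so

$$\alpha\det(\lambda I-A_j)+\beta\det(\lambda I-B_j)=0.$$

For each endpoint $v$ of $U$, we have $\log_{16}|16^y-16^v|=\max\{y,v\}+O(16^{-|y-v|})$. The endpoints are distinct integers, so these errors sum to $O(1)$. Hence

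$$\log_{16}(\beta/\alpha)=|U\cap[y,\infty)|+O(1).$$

The length on the right equals $3\cdot2^i-y$ plus a multiple of $2^{i+1}$. Thus $y$ is within $O(1)$ of the progression

$$3\cdot2^i-\log_{16}(\beta/\alpha)+2^{i+1}\mathbb Z,$$

which does not depend on $j$.

Each $I_i$ therefore contains only $O(1)$ clusters of bounded width, including those at its ends. So the log-eigenvalues of $(\alpha I+\beta\hat L,M)$ lie within $O(1)$ of $O(\Lambda)$ points of $[0,C2^\Lambda]$. After rescaling, the same holds for $(H,M)$ whenever $H$ is equivalent to $\alpha I+\beta L$. Lemma 4.3 gives $N(H,M)\le2^{O(\Lambda^2)}$. □

## 5 Planar Example

We now show that the lower bounds do not require the state dimension to grow with $p$. Fix an interior point $\tau^*$ with durations $\theta^*$, weights $d_1,\dots,d_p>0$, and a parameter $\rho\in(0,1]$. Put $\eta_k=\sum_{j\le k}\rho^{-j}\theta_j^*$. In mode $i$, let

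$$\dot x_1=\rho^{-i},\qquad\dot x_2=\rho^{-i}\sum_{k=i}^pd_k\rho^{2k}(x_1-\eta_k).\tag{5.1}$$

Take $x(0)=0$ and $J=x_2(T)$. The $p$ modes are autonomous and affine, and the terminal cost is linear, so Assumptions 2.1–2.3 of [11] hold. The coefficients are not bounded uniformly in $p$.

**Theorem 5.1.** *For every $H\in\mathcal S_p$ and every $M\succ0$, some problem of the form (5.1) satisfies Assumption 2.1 with a Hessian $H'\in\mathcal H_p$ such that $N(H',M)\ge N(H,M)$. Hence the lower bounds of Sections 3 and 4 hold for these planar systems.*

*Proof.* Integration gives

$$J=\sum_{k=1}^pd_k\rho^{2k}\int_0^{\tau_k}(x_1-\eta_k)\dot x_1\,dt=\text{const}+\frac12\sum_{k=1}^pd_k\Big(\sum_{j\le k}\rho^{k-j}(\theta_j-\theta_j^*)\Big)^2.$$

For $\rho=1$, the term with $k=p$ vanishes. Taking $d_k=4(1+\delta_k)$ for $k<p$ gives the first cost in (2.4), up to an additive constant.

For the second cost, take $d_k=1+\delta_k$. The Hessian $H_\rho$ tends to $H$ as $\rho\to0$. Since $(1+\delta_0)/(1-\delta_0)<\kappa$, it belongs to $\mathcal H_p$ for small $\rho$.

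Suppose that $N(H_\rho,M)\le m<N(H,M)$ along a sequence $\rho\to0$, and choose corresponding polynomials $q_\rho$. The pair $(H,M)$ has at least $m+1$ distinct eigenvalues. Interpolation at nearby eigenvalues of $(H_\rho,M)$ shows that the coefficients of $q_\rho$ are bounded. A convergent subsequence then gives $N(H,M)\le m$, a contradiction. □

## 6 Conclusion

We have compared affine choices of variables for gradient-span methods on quadratic STO problems with an interior minimizer that are well conditioned in the switching times or in the durations. On this class, time-scaling lowers the worst-case iteration count from order $p$ to order $\sqrt p$, which supports the preference expressed in [11]. The best fixed transformation lowers it to $(\ln p)^{(1/4+o(1))\log_2\ln p}$, and planar systems show that the constant $1/4$ cannot be reduced.

These results are asymptotic and assume exact arithmetic. The transformation of Theorem 4.6 has very large condition numbers, and we do not propose it as a practical method. It remains open to find the sharp constant for mixed costs, and to treat methods whose steps make use of active ordering constraints.

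## A Proof that the Weights Separate Eigenvalues

We prove Lemma 4.1. Constants in this appendix may also depend on $C_0$.

Write $G=\sum_ja_ja_j^\top$, where the $a_j^\top$ are the rows of $2I$ or of $D$. There are at most $p$ terms. Put $G_\delta=\sum_j(1+\delta_j)a_ja_j^\top$ and $\gamma=1/(2m+2)$.

We restrict $\delta$ to the cube $\|\delta\|_\infty\le c_1/m$, where $c_1\le\delta_0$ is a small constant. On this cube, $G_\delta\in\mathcal S_p$, and each ordered log-eigenvalue of $(G_\delta,M)$ is within $\gamma/4$ of its value at $\delta=0$.

**Step 1: Reduction to largest eigenvalues**

Let $[y,y+1)$ be heavy. Divide $[y+1,y+2]$ into $2m+2$ closed intervals of length $\gamma$. If each contains a log-eigenvalue of $(G,M)$, choose one from every second interval. These $m+1$ values remain $\gamma/2$ apart throughout the cube, and nothing more is needed for this $y$.

Call the other heavy windows *unresolved*. For each of them, let $\ln\sigma$ be the midpoint of an interval that contains no log-eigenvalue. Define

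$$g_j=(\sigma M)^{-1/2}a_j,\qquad K_\delta=\sum_j(1+\delta_j)g_jg_j^\top,\qquad R_y(\delta)=(I-K_\delta)^{-1}.$$

The eigenvalues of $K_\delta$ are those of $(G_\delta,M)$ divided by $\sigma$. Let $\lambda_1\ge\dots\ge\lambda_{m+1}$ be the largest of them below $1$. Since the window is heavy,

$$\lambda_k\in[e^{-3},e^{-\gamma/4}],\qquad\ln(\sigma\lambda_k)\in[y-1,y+3].$$

The $m+1$ largest eigenvalues of $R_y(\delta)$ are $\rho_k=(1-\lambda_k)^{-1}\in[1,Cm]$. We will separate these numbers.

Write $K_\delta=K_0+K_0^{1/2}EK_0^{1/2}$. Then $E$ is linear in $\delta$, and $\|E\|\le\|\delta\|_\infty$. With $Z=R_y(0)$,

$$R_y(\delta)=Z+ZK_0^{1/2}\,E\,(I-K_0ZE)^{-1}K_0^{1/2}Z.$$

The choice of $\sigma$ gives $\|ZK_0^{1/2}\|\le Cm$ and $\|K_0Z\|\le Cm$. Choose $c_1$ so that $\|K_0ZE\|\le\frac12$ on the cube. In any direction $v$ with $\|v\|_\infty\le1$, the first two derivatives then satisfy

$$\|R_y'\|\le Cm^2,\qquad\|R_y''\|\le Cm^3.\tag{A.1}$$

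**Step 2: Choice of weights**

Let $\Sigma_k$ denote the sum of the $k$ largest eigenvalues of a symmetric matrix. By Ky Fan's principle, it is the maximum trace of a compression to a $k$-dimensional subspace. It is therefore convex and $k$-Lipschitz in the operator norm. Put $\Gamma=\omega^6$ and

$$f(\delta)=\sum_{y\text{ unresolved}}\ \sum_{k=1}^m\Sigma_k(R_y(\delta)),\qquad\varphi(\delta)=\ln\sum_j\cosh(\Gamma\delta_j).$$

Let $\delta^*$ maximize $f-\varphi$ on the cube. By (A.1), $|f(\delta^*)-f(0)|\le Cm^4$. Also, $\varphi(0)\le\ln p$ and $\varphi(\delta)\ge\Gamma\|\delta\|_\infty-\ln2$. For large $p$, it follows that

$$\|\delta^*\|_\infty\le\frac{\ln(2p)+Cm^4}{\Gamma}\le\frac{c_1}{2m}.$$

Let $\|v\|_\infty\le1$ and $0<t\le c_1/(2m)$. The second derivative of $\varphi$ in direction $v$ is at most $\Gamma^2$. By maximality,

$$f(\delta^*+tv)+f(\delta^*-tv)-2f(\delta^*)\le\Gamma^2t^2.$$

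Replace each $R_y(\delta^*\pm tv)$ by $R_y\pm tR_y'$, evaluated at $\delta^*$. By (A.1), the left side changes by at most $Cm^6t^2\le\Gamma^2t^2$. It becomes a sum of terms that are nonnegative by convexity. Hence, for each unresolved $y$, each $k\le m$, and all such $v$ and $t$,

$$\Sigma_k(R_y+tR_y')+\Sigma_k(R_y-tR_y')-2\Sigma_k(R_y)\le2\Gamma^2t^2.\tag{A.2}$$

**Step 3: Separation**

Fix $y$ and $k\le m$. Let $u_1,\dots,u_{m+1}$ be orthonormal eigenvectors of $R_y=R_y(\delta^*)$ for $\rho_1,\dots,\rho_{m+1}$. We have

$$R_y'=\sum_jv_j(R_yg_j)(R_yg_j)^\top.$$

Define the complex numbers $b_j=u_k^\top R_yg_j+\mathrm i\,u_{k+1}^\top R_yg_j$. The two eigenvalues of the compression of $R_y'$ to $\operatorname{span}\{u_k,u_{k+1}\}$ differ by $|\sum_jv_jb_j^2|$. Furthermore,

$$\sum_j(1+\delta_j^*)|b_j|^2=\lambda_k\rho_k^2+\lambda_{k+1}\rho_{k+1}^2\ge2e^{-3}.$$

Let $v$ be the vector of signs of $\operatorname{Re}b_j^2$, or that of $\operatorname{Im}b_j^2$. One of these two choices gives

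$$\Big|\sum_jv_jb_j^2\Big|\ge\frac12\sum_j|b_j|^2\ge c_2,\qquad c_2=\tfrac12e^{-3}.$$

Let $w_+$ and $w_-$ be orthonormal eigenvectors of the compression, for its larger and smaller eigenvalue. Apply Ky Fan's principle to $R_y\pm tR_y'$ with the subspace spanned by $u_1,\dots,u_{k-1},w_\pm$. This shows that the left side of (A.2) is at least $c_2t-(\rho_k-\rho_{k+1})$. Taking $t=c_2/(4\Gamma^2)$ gives

$$\rho_k-\rho_{k+1}\ge\frac{c_2^2}{8\Gamma^2}.$$

Therefore, for large $p$,

$$\ln\lambda_k-\ln\lambda_{k+1}\ge\lambda_k-\lambda_{k+1}=\frac{\rho_k-\rho_{k+1}}{\rho_k\rho_{k+1}}\ge c\,\omega^{-14}\ge\omega^{-15}.$$

The lemma holds with $H=G_{\delta^*}$. □

## B Proof that the Blocks Exist

We prove Lemma 4.5. Let $\alpha_1\le\dots\le\alpha_n$ and $\beta_1\le\dots\le\beta_n$ be the required eigenvalues of $A'$ and $B'$. Call a strictly increasing vector $\gamma\in\mathbb R^n$ *interlacing* if

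$$\beta_1\le\gamma_1\le\beta_2\le\dots\le\beta_n\le\gamma_n,\qquad\gamma_1\le\alpha_1\le\gamma_2\le\dots\le\gamma_n\le\alpha_n.$$

These vectors form a convex set. For each of them, Löwner's formulas (see [7]) define nonnegative vectors $a$ and $b$ by

$$a_i^2=\frac{\prod_k(\alpha_k-\gamma_i)}{\prod_{k\ne i}(\gamma_k-\gamma_i)},\qquad b_i^2=-\frac{\prod_k(\beta_k-\gamma_i)}{\prod_{k\ne i}(\gamma_k-\gamma_i)}.$$

The right sides are nonnegative by interlacing. Put

$$A(\gamma)=\operatorname{diag}(\gamma)+aa^\top,\qquad B(\gamma)=\operatorname{diag}(\gamma)-bb^\top.$$

These matrices depend continuously on $\gamma$. Their eigenvalues are the $\alpha_k$ and the $\beta_k$, respectively, as one checks by evaluating their characteristic polynomials at the $n$ points $\gamma_i$.

The difference $A(\gamma)-B(\gamma)$ is positive semidefinite of rank at most two. The ratio of the determinants is $16^{|U|+|V|}$. It therefore suffices to find an interlacing $\gamma$ for which the largest eigenvalue of $(A(\gamma),B(\gamma))$ is $16^z$.

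Let $\gamma^0$ list, in increasing order, the numbers $16^y$ for the right endpoints of $U$ and the left endpoints of $V$. These are distinct. For almost every $y$,

$$\#\{i:\gamma_i^0>16^y\}-\#\{i:\beta_i>16^y\}=\mathbf 1_U(y),$$

$$\#\{i:\alpha_i>16^y\}-\#\{i:\gamma_i^0>16^y\}=\mathbf 1_V(y).$$

Both differences lie in $\{0,1\}$, so $\gamma^0$ is interlacing.

At $\gamma^0$, the vector $a$ vanishes on the coordinates coming from $U$, and $b$ vanishes on those coming from $V$. The pair thus splits into two diagonal blocks. In each, the two matrices differ by rank at most one, and the determinant ratios are $16^{|U|}$ and $16^{|V|}$. The largest eigenvalue of the pair is $16^{\max\{|U|,|V|\}}$.

Finally, $\mathbf 1_U+\mathbf 1_V=\mathbf 1_{U\cup V}+\mathbf 1_{U\cap V}$. No left endpoint equals a right endpoint, so no jumps cancel in this identity. Hence $U\cup V$ and $U\cap V$ have the same combined lists of left and right endpoints as $U$ and $V$.

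Applying the preceding argument to these two sets gives an interlacing vector $\gamma^1$ for which the largest eigenvalue is $16^{|U\cup V|}$. The intermediate value theorem on the segment from $\gamma^0$ to $\gamma^1$ provides the required $\gamma$. □
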